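\documentclass{article}
\usepackage{parskip}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\GR}{\mathtt{GR}}
\newcommand{\ALG}{\mathtt{ALG}}
\newcommand{\val}{\mathtt{val}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\avg}{\operatornamewithlimits{avg}}

\begin{document}
\title{Beyond Greedy MAP Inference for Random Determinantal Point Processes: A Faster Algorithm and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Determinantal point processes (DPPs) model diverse sets, and greedy selection is the standard way to look for their most likely configuration (MAP). Faster methods are commonly judged by how little they lose against greedy on kernels built from random features. In this paper, we determine what can be achieved on such kernels. With $d$ items, we show that greedy exceeds the average log-probability of a set of the same size by $(\GR+o(1))\sqrt d$, where $\GR$ is the value of a one-dimensional control problem. We then present an algorithm that runs in matrix multiplication time and achieves $(\ALG-\varepsilon)\sqrt d$, for a second such constant $\ALG>\GR$. Its output is therefore $e^{\Omega(\sqrt d)}$ times more likely than the greedy one. Finally, we prove that no algorithm that is stable under small perturbations of its input exceeds $\ALG$. Our algorithm is stable, so this threshold is sharp. When a small fraction of the items is selected, greedy approaches the threshold and the true MAP lies strictly above it.
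\end{abstract}

\section{Introduction}

A determinantal point process (DPP) gives each subset $X$ of $d$ items a probability proportional to the principal minor $\det L_X$ of a kernel $L$. Similar items make the minor small, which is why DPPs are used for summarization and recommendation \cite{KT,CZZ}. Sampling and marginalization take polynomial time. Finding the most likely set, called MAP inference, is NP-hard even to approximate within $2^{cd}$ for some $c>0$ \cite{Ohsaka}.

In practice one runs the greedy algorithm. Han, Kambadur, Park and Shin \cite{HKPS} accelerate it with first-order approximations and batch selections, at some cost in accuracy. Their synthetic benchmark consists of kernels with independent Gaussian features. Since the optimum cannot be computed, they measure accuracy against greedy. They report that greedy appears nearly optimal, although the much slower relaxation of \cite{GKT} often does slightly better. This leaves three questions. How good is greedy on these kernels? Must speed be paid for with accuracy? And where is the limit for efficient algorithms?

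{\bf Contribution.}
We answer the first two questions, and the third within the class of stable algorithms. On these kernels, sets of equal size differ in log-probability by $O(\sqrt d)$, so we determine the coefficient of $\sqrt d$.

First, greedy attains a constant $\GR$, and no rule that builds its set one kernel column at a time does better (Theorem~\ref{thm:greedy}). Next, we give an algorithm that commits to no item until it has to. It evaluates first-order approximations at a constant number of fractional points, runs in $d^{\omega+o(1)}$ time, where $\omega<2.38$ is the matrix multiplication exponent, and comes arbitrarily close to a constant $\ALG>\GR$ (Theorem~\ref{thm:alg}). In particular, it beats greedy on the unconstrained problem studied in \cite{HKPS} (Corollary~\ref{cor:free}).

Finally, $\ALG$ is the exact limit for stable algorithms, whatever their running time (Theorem~\ref{thm:hard}). For sparse selections, $\GR/\ALG$ tends to one, while the true MAP exceeds $\ALG$ by a factor that can be arbitrarily large (Theorem~\ref{thm:sparse}). In that regime greedy is hard to improve upon, although it is not optimal.

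{\bf Related work.}
The exact greedy implementations of \cite{CZZ,Hemmi} take $O(dk^2)$ time for $k$ selections, which is cubic in our setting. Worst-case guarantees, such as the ratio $1-1/e$ for monotone objectives \cite{NWF} or the factor $e^{k+o(k)}$ of \cite{Nikolov}, allow a loss of order $k$ in log-probability. They say nothing at the scale $\sqrt d$. Gaussian fluctuations of finitely many overlapping Wishart matrices are established in \cite{DP}, whereas optimization involves exponentially many. Algorithmic barriers for submatrices with a large average entry are studied in \cite{GL}.

The closest work concerns Gaussian spin glasses. Optimization by orthogonal increments is due to Subag \cite{Subag}, Montanari \cite{Montanari} and El Alaoui, Montanari and Sellke \cite{EMS}. Matching hardness for Lipschitz algorithms, by a tree of correlated instances, is due to Huang and Sellke \cite{HS}. Martingale formulas like our definition of $\ALG$ appear in \cite{EMS,Mourrat}; see also \cite{CIM}. We borrow these ideas. The theorems themselves do not apply, because a log-determinant is not a Gaussian field.

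To pass between the two settings we use the Gaussian comparison method of \cite{Chatterjee,NPV}, extended to min-max statistics in \cite{PT}. Our main additional step is to express the entire run of an adaptive algorithm as a single min-max statistic.

{\bf Organization.}
Section~\ref{sec:prelim} defines the model and the two constants. Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:hard} the matching limit. All proofs are in Section~\ref{sec:proof}.

\section{Preliminaries}\label{sec:prelim}

We write $[d]=\{1,\dots,d\}$ and $\one_S$ for the indicator vector of $S$. The abbreviation w.h.p.\ means with probability tending to one as $d\to\infty$. The constants $c,C>0$ do not depend on $d$.

\subsection{Random Determinantal Point Processes}\label{sec:model}

Fix $\nu>0$, $0<\rho<\min(1,\nu)$, $h\ge0$ and $\beta\in\mathbb R$. Let $m=\lfloor\nu d\rfloor$ be the number of features and $k=\lfloor\rho d\rfloor$ the number of items to select. The \emph{data} $D$ is an $(m+1)\times d$ standard Gaussian matrix with columns $(g_i,x_i)\in\mathbb R^m\times\mathbb R$. The kernel is
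\[
L_{i,j}=q_i\,\phi_i^\top\phi_j\,q_j,\qquad \phi_i=g_i/\|g_i\|_2,\qquad q_i=\exp\big(hx_i/\sqrt d+\beta\big).
\]
The scaling $h/\sqrt d$ is the one at which quality and diversity have comparable effects. The benchmark of \cite{HKPS} has $\nu=1$, $\beta=0.2$ and $h/\sqrt d=0.01$, that is, $h=1$ at $d=10{,}000$.

Let $\mu_j$ and $v(j)$ be the mean and variance of $\log\det L_S$ for $|S|=j$. We measure a set by
\[
H(S)=\log\det L_S-\mu_{|S|}.
\]
Fix $\bar\rho\in(\rho,\min(1,\nu))$ and call $S$ \emph{small} if $|S|\le\bar\rho d$.

The squared distance from a uniform unit vector to a fixed $j$-dimensional subspace has law $\mathrm{Beta}(\frac{m-j}2,\frac j2)$. Hence $\log\det L_S$ is a sum of independent terms, one per item. With $\psi$ the digamma function, for $j\le\bar\rho d+1$,
\begin{align}
\mu_{j+1}-\mu_j&=2\beta+\psi(\tfrac{m-j}2)-\psi(\tfrac m2)=2\beta+\log(1-j/m)+O(1/d),\label{eq:mean}\\
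v(j+1)-v(j)&=4h^2/d+\psi'(\tfrac{m-j}2)-\psi'(\tfrac m2).\notag
\end{align}
For $I=S\cap T$, the variables $H(I)$, $H(S)-H(I)$ and $H(T)-H(I)$ are independent for the same reason. Thus
\begin{equation}\label{eq:cov}
\Cov(H(S),H(T))=v(|S\cap T|).
\end{equation}
Define
\[
\xi(t)=4h^2t-2\log(1-t/\nu)-2t/\nu,
\]
a power series with nonnegative coefficients. By the asymptotic expansion of $\psi'$, the function $v(j)$, its first difference times $d$, and its second difference times $d^2$ equal $\xi(j/d)$, $\xi'(j/d)$ and $\xi''(j/d)$, respectively, up to $O(1/d)$.

\subsection{Two Control Problems}

A \emph{strategy} consists of a filtration $(\mathcal F_t)_{0\le t\le\rho}$, an adapted process $B$, and an $\mathcal F_\rho$-measurable variable $M\in\{0,1\}$. We require that $B_0\sim\mathcal N(0,\xi'(0))$ and that, for $s<t$, the increment $B_t-B_s\sim\mathcal N(0,\xi'(t)-\xi'(s))$ is independent of $\mathcal F_s$. The filtration may contain extra randomness. Write $M_t=\E[M\mid\mathcal F_t]$ and call $\E[MB_\rho]$ the \emph{value} of the strategy. Define
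\begin{align*}
\GR&=\sup\big\{\E[MB_\rho]:\ \E M=\rho,\ \ \Pr[M_t=1]\ge t\ \text{ for all }t\big\},\\
\ALG&=\sup\big\{\E[MB_\rho]:\ \E M=\rho,\ \ \E M_t^2\ge t\ \text{ for all }t\big\}.
\end{align*}
One should think of $B$ as the centered marginal gain of a typical item, and of $M$ as the decision to select it. In the first problem, a mass $t$ of items must be selected for certain by time $t$. In the second, partial commitments also count.

\subsection{Greedy Selection}

The greedy algorithm starts from $X_0=\emptyset$ and obtains $X_{j+1}$ by adding an item that maximizes $\det L_{X_j\cup\{i\}}$. More generally, a \emph{sequential rule} adds one item at a time, knowing only the diagonal of $L$ and the columns of the items already selected.

\begin{theorem}\label{thm:greedy}
The greedy output satisfies $H(X_k)/\sqrt d\to\GR$ in probability. For every $d$, greedy maximizes $\E H(X_k)$ among sequential rules.
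\end{theorem}

\section{Faster DPP Inference Beyond Greedy}\label{sec:alg}

\subsection{Key Ideas}

{\bf First-order approximation at fractional points.}
We maintain a vector $a\in[0,1]^d$ of inclusion probabilities and average the marginal gains over random sets with these marginals, as in methods based on the multilinear extension \cite{CCPV}. For one set $S$, all $d$ gains are given by one matrix inversion and one product:
\begin{equation}\label{eq:gain}
\log\frac{\det L_{S\cup\{i\}}}{\det L_{S\setminus\{i\}}}=
\begin{cases}\log\big(L_{i,i}-L_{i,S}L_S^{-1}L_{S,i}\big)&i\notin S,\\ -\log\,(L_S^{-1})_{i,i}&i\in S.\end{cases}
\end{equation}

{\bf Partitioning by rank.}
The items are kept in groups, and $a$ is constant on each group. In every round we sort each group by the \emph{change} in the averaged gains and split it into $n$ equal parts. These changes behave like fresh Gaussian variables, which play the role of the increments of $B$. After $r$ rounds each item carries a word in $[n]^r$, and a fixed table says which words are selected.

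\subsection{Algorithm Description and Guarantee}

A \emph{table} is a set $\Lambda\subseteq[n]^r$ with density $\rho'=|\Lambda|/n^r\in(0,\bar\rho)$. We assume that $n^r$ divides $d$. Otherwise we discard fewer than $n^r$ items, which changes the parameters by $O(1/d)$.

A \emph{labeling} $\lambda=(\lambda_1,\dots,\lambda_r)$, with $\lambda_j\in[n]^d$, assigns each word to equally many items. Items that share their first $j$ labels form a \emph{group of depth $j$}. Among the words that begin with the first $j$ labels of item $i$, let $a_i^j$ be the fraction that lie in $\Lambda$. Then $a^r$ is the indicator of a set $S(\lambda)$. Let $\pi_j$ be the distribution that takes, independently from each group of depth $j$, a uniformly random subset containing the fraction $a^j_i$ of that group.

\begin{algorithm}[h]
\caption{Sort-and-Split DPP Inference}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Input:} kernel $L$, size $k$, table $\Lambda\subseteq[n]^r$
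\STATE {\bf Initialize:} $\widehat\gamma^{-1}\leftarrow0$
\FOR{$j=0$ {\bf to} $r-1$}
\STATE Draw $\lceil\log d\rceil$ independent sets from $\pi_j$.
\STATE $\widehat\gamma^j\leftarrow$ average of their gain vectors \eqref{eq:gain}
\STATE Sort each group of depth $j$ by $\widehat\gamma^j-\widehat\gamma^{j-1}$ and cut it into $n$ equal parts.
\STATE Give these parts the labels $\lambda_{j+1}=1,\dots,n$ in increasing order.
\ENDFOR
\STATE {\bf return} $S(\lambda)$, after adding or deleting items of smallest index to reach size $k$
\end{algorithmic}
\end{algorithm}

For a fixed table, the algorithm performs $O(\log d)$ inversions and products, so it takes $d^{\omega+o(1)}$ arithmetic operations.

\begin{theorem}\label{thm:alg}
For every $\varepsilon>0$ there is a table, depending only on $\nu,\rho,h,\varepsilon$, such that w.h.p.\ the output $X$ of Algorithm~\ref{alg:main} satisfies
\[
H(X)\ge(\ALG-\varepsilon)\sqrt d.
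\]
Moreover, $\ALG>\GR$ for all $\nu,\rho,h$.
\end{theorem}

For unconstrained MAP inference, greedy stops when the best marginal gain is negative. Call its output $X_{\mathtt{GR}}$.

\begin{corollary}\label{cor:free}
Suppose $\rho=\nu(1-e^{-2\beta})\in(0,1)$. With a suitable table, the output of Algorithm~\ref{alg:main} satisfies $\det L_X\ge e^{c\sqrt d}\det L_{X_{\mathtt{GR}}}$ w.h.p.
\end{corollary}

\section{Limits of Stable DPP Inference}\label{sec:hard}

\subsection{A Sharp Threshold}

Consider algorithms $\mathcal A$ that map the data $D$ and an independent seed $s$ to a set of size $k$. This includes all algorithms that see only $L$. We call $\mathcal A$ \emph{stable} if there are events $\Omega_d$ with $\Pr[\Omega_d]\to1$ such that, for every fixed $t$,
\[
\sup\big\{|\mathcal A(D,s)\,\triangle\,\mathcal A(D',s)|:\ (D,s),(D',s)\in\Omega_d,\ \|D-D'\|_F\le t\big\}=o(d).
\]
Since $\|D\|_F$ is of order $d$, this only asks that a relative perturbation of size $O(1/d)$ leaves most of the output unchanged. It is a coarse form of the Lipschitz condition of \cite{HS}.

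\begin{theorem}\label{thm:hard}
For every stable algorithm $\mathcal A$ and every $\varepsilon>0$, w.h.p.\ $H(\mathcal A(D,s))\le(\ALG+\varepsilon)\sqrt d$. Algorithm~\ref{alg:main} is stable for the tables of Theorem~\ref{thm:alg}.
\end{theorem}

\subsection{Sparse Selections}

Let $\varphi$ be the standard Gaussian density, and define $z$ by $\int_z^\infty\varphi=\rho$.

\begin{theorem}\label{thm:sparse}
W.h.p.\ $\max_{|S|=k}H(S)\ge(\mathtt{LB}-o(1))\sqrt d$, where $\mathtt{LB}=\varphi(z)\sqrt{\xi(\rho)/\rho}$. If $h$ and $\alpha=\rho/\nu\in(0,1)$ are fixed and $\rho\to0$, then
\[
\frac{\GR}{\ALG}\to1,\qquad
\frac{\ALG}{\mathtt{LB}}\to\frac{\arcsin\sqrt\alpha-\sqrt{\alpha(1-\alpha)}}{\sqrt{\alpha\,(-\log(1-\alpha)-\alpha)}}<1.
\]
\end{theorem}

The last ratio tends to $2\sqrt2/3$ as $\alpha\to0$ and to zero as $\alpha\to1$. Thus, when items greatly outnumber features and the selection nearly exhausts the rank, stable algorithms obtain an arbitrarily small share of the optimal advantage over a random set.

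\section{Proof of Theorems}\label{sec:proof}

We state lemmas where they are needed and prove them at the end of the section.

\subsection{Proof of Theorem \ref{thm:greedy}}\label{sec:pfgreedy}

Let $\kappa(x)=\one\{x=1\}$ for $\GR$ and $\kappa(x)=x^2$ for $\ALG$. Both are convex on $[0,1]$. Call a strategy \emph{$\delta$-feasible} if $|\E M-\rho|\le\delta$ and $\E\kappa(M_t)\ge t-\delta$ for all $t$, and \emph{feasible} if this holds with $\delta=0$. The next two lemmas apply to either $\kappa$.

\begin{lemma}\label{lem:slack}
For every $\varepsilon>0$ there are $\delta,\eta>0$ and $t^*<\rho$ with the following property. Every $\delta$-feasible strategy can be changed, losing at most $\varepsilon$ in value, into a feasible one in which $M$ is $\mathcal F_{t^*}$-measurable and $\E\kappa(M_t)\ge t+\eta$ for $t<t^*$.
\end{lemma}

\begin{lemma}\label{lem:embed}
Let $(\mathcal G_j)_{j=0}^r$ be a filtration, let $M\in\{0,1\}$ be $\mathcal G_r$-measurable, and let $0=s_0\le\dots\le s_r\le\xi'(\rho)$ be $\mathcal G_0$-measurable. Suppose $\zeta_j$ is $\mathcal G_j$-measurable and has law $\mathcal N(0,s_j-s_{j-1})$ given $\mathcal G_{j-1}$. Then there is a strategy with the same $M$ and value $\E[M\sum_j\zeta_j]$, such that $\E\kappa(M_t)\ge\E\kappa(\E[M\mid\mathcal G_j])$ whenever $s_j\le\xi'(t)$ almost surely.
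\end{lemma}

{\bf Independent walks.}
Run any sequential rule for $j$ steps. Condition on the qualities, the selected features, and the projections of the other features onto their span. The directions of the residuals are then independent and uniform in the orthogonal complement. This follows by induction from rotation invariance, because the next choice uses only the conditioned information. Consequently, the next selection multiplies the squared residuals by independent $\mathrm{Beta}(\frac{m-j-1}2,\frac12)$ variables.

Let $Y_i(j)$ be $\sqrt d$ times the difference between the gain of item $i$ after $j$ steps and $\mu_{j+1}-\mu_j$. Continue $Y_i$ with independent increments after $i$ is selected. The $Y_i$ are then independent centered random walks with $Y_i(0)=2hx_i$. Their increments have variance $\xi''(j/d)/d+O(d^{-2})$ and fourth moment $O(d^{-2})$. The \emph{reward} $\sqrt d\,H(X_k)$ is the sum of the selected walks at their selection times. By optional stopping, its mean is
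\[
\E\sum_{i\in X_k}Y_i(k)=-\E\sum_{i\notin X_k}Y_i(k).
\]

Index the increments of the unselected walks by their current rank, and use the same increments for greedy and for another rule. Sorting preserves coordinatewise order, and deleting the largest entry leaves the smallest sorted vector. By induction, the sorted unselected walks under greedy are coordinatewise at most those under the other rule. So greedy maximizes the mean reward.

Sorting is also $1$-Lipschitz in $\ell_1$. The greedy reward is the sum of the initial values and increments used, minus the sum of the unselected walks. It is therefore $2$-Lipschitz in $\ell_1$ as a function of independent variables with total variance $O(d)$. The Efron--Stein inequality gives $\mathbf{Var}\,H(X_k)=O(1)$. It remains to compute the mean.

{\bf Upper bound.}
Fix $r$, and put $t_j=j\rho/r$ and $k_j=\lfloor t_jd\rfloor$. Let $\zeta_{i,0}=Y_i(0)$. For $j\ge1$, let $\zeta_{i,j}$ be the increasing function of $Y_i(k_j)-Y_i(k_{j-1})$ with law $\mathcal N(0,\xi'(t_j)-\xi'(t_{j-1}))$. By the central limit theorem and convergence of variances, $Y_i(k)-\sum_j\zeta_{i,j}\to0$ in $L^2$. Hence every sequential rule satisfies
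\begin{equation}\label{eq:reward}
\E H(X_k)/\sqrt d=\E\Big[\one\{I\in X_k\}\sum_j\zeta_{I,j}\Big]+o(1),
\end{equation}
where $I$ is a uniformly random item.

Apply Lemma~\ref{lem:embed} to $M=\one\{I\in X_k\}$, revealing first $I$ and then all walks up to times $k_0,k_1,\dots,k_r$. Since $X_{k_j}$ is known at time $k_j$, the resulting strategy is $(\rho/r+1/d)$-feasible for $\GR$. Taking $r$ large in Lemma~\ref{lem:slack} shows that the limit superior of \eqref{eq:reward} is at most $\GR$.

{\bf Lower bound.}
Take a strategy of value at least $\GR-\varepsilon$ with the properties in Lemma~\ref{lem:slack}, and let $\rho/r<\eta$. Each item $i$ simulates its own copy of $M_{t_0},\dots,M_{t_r}$, with $\zeta_{i,0},\dots,\zeta_{i,r}$ as the initial value and increments of $B$. This can be done online with private randomness, because each increment is independent of the past.

Mark an item once its martingale reaches $1$. At each step select a marked item if one is available, and any item otherwise. For $j<r$, an item is marked by step $k_j$ with probability at least $t_{j+1}$. So the expected number of steps with no marked item available is $O(\sqrt d)$. In the end each item is marked with probability $\rho$, so $X_k$ differs from the marked set in $O(\sqrt d)$ items on average. By Cauchy--Schwarz, \eqref{eq:reward} is at least $\GR-\varepsilon-o(1)$ for this rule, and hence also for greedy. This completes the proof of Theorem~\ref{thm:greedy}.

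\subsection{Proof of Theorem \ref{thm:alg}}\label{sec:pfalg}

{\bf Gaussian comparison.}
Let $\partial H(S)\in\mathbb R^d$ have entries $H(S\cup\{i\})-H(S\setminus\{i\})$.

\begin{lemma}\label{lem:smooth}
There is an event $\mathcal E$ of probability at least $1-e^{-cd}$, for large $d$, with the following property. For every small $S$ and every $y$ with $\|y\|_2\le\sqrt d$, the variables $H(S)$ and $\ip{\partial H(S)}y$ coincide on $\mathcal E$ with smooth functions of $D$ that are within $e^{-cd}$ of them in $L^2$. These functions have gradients of norm at most $C$. Their Hessians have operator norm at most $C/d$ and $C\|y\|_\infty/d$, respectively.
\end{lemma}

An \emph{observable} is a linear combination of variables $H(S)$ and $\ip{\partial H(S)}y$, with $S$ small and $\|y\|_\infty\le1$, whose coefficients have absolute sum $O(1)$. Its terms may be evaluated on a bounded number of jointly Gaussian copies of $D$.

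\begin{lemma}\label{lem:compare}
Let $(f_{pl})$ be a family of $e^{O(d)}$ observables and let $b_{pl}\in\mathbb R$. Let $(Z_{pl})$ be a centered Gaussian family whose covariances differ from those of $(f_{pl})$ by $o(1)$, uniformly. Then w.h.p.\ both $\min_p\max_l(f_{pl}+b_{pl})$ and $\min_p\max_l(Z_{pl}+b_{pl})$ equal
\[
\E\min_p\max_l(Z_{pl}+b_{pl})+o(\sqrt d).
\]
\end{lemma}

We note two consequences. For each fixed $\varepsilon>0$, w.h.p.\ all small $S,T$ with $|S\triangle T|\le\varepsilon d$ satisfy
\begin{equation}\label{eq:cont}
|H(S)-H(T)|\le C\sqrt{\varepsilon d},\qquad\|\partial H(S)\|_2\le C,
\end{equation}
with $C$ independent of $\varepsilon$. The first bound follows from Lemma~\ref{lem:compare} and a Gaussian union bound, since these differences have variance $O(\varepsilon)$ by \eqref{eq:cov}. The second follows from Lemma~\ref{lem:smooth}, Gaussian concentration, and a union bound over $S$ and a net of $5^d$ directions $y$.

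Let $H^*$ be the centered Gaussian field on $\{a\in\mathbb R^d:\|a\|_2^2<\nu d\}$ with covariance $\xi(\ip ab/d)$. It is a weighted sum of the forms $\ip{J_p}{a^{\otimes p}}$, where the $J_p$ are independent standard Gaussian tensors. Taking differences in \eqref{eq:cov} gives, for bounded vectors $y,y'$ and $t=|S\cap T|/d$,
\begin{align*}
\Cov\big(\ip{\partial H(S)}y,H(T)\big)&=\xi'(t)\frac{\ip y{\one_T}}d+O(1/d),\\
\Cov\big(\ip{\partial H(S)}y,\ip{\partial H(T)}{y'}\big)&=\xi'(t)\frac{\ip y{y'}}d+\xi''(t)\frac{\ip y{\one_T}\ip{y'}{\one_S}}{d^2}+O(1/d).
\end{align*}
The main terms are the corresponding covariances of $H^*$ and $\nabla H^*$.

For a fixed labeling, put $\gamma^j=\E_{S\sim\pi_j}\partial H(S)$ and $\gamma^{-1}=0$. If $S$ and $T$ are drawn independently from two such distributions, then $|S\cap T|$, $\ip y{\one_T}$ and $\ip{y'}{\one_S}$ have variance $O(d)$. Therefore, jointly over all labelings, the variables $\ip{\gamma^j}y$ and $H(S(\lambda))$ have the same covariances as $\ip{\nabla H^*(a^j)}y$ and $H^*(a^r)$, up to $O(d^{-1/2})$.

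{\bf The run as a min-max statistic.}
Define the \emph{defect} of a labeling by
\[
e(\lambda)=\max_{0\le j<r}\ \max_{y}\ \ip{\gamma^j-\gamma^{j-1}}{y-\lambda_{j+1}},
\]
where $y\in[n]^d$ ranges over the vectors that split each group of depth $j$ evenly. The defect vanishes exactly when every round is sorted correctly. Define $e^*(\lambda)$ in the same way, with $\nabla H^*(a^j)$ in place of $\gamma^j$ for $j\ge0$.

All sets drawn by the algorithm have the same size. By \eqref{eq:mean}, the gain vector \eqref{eq:gain} equals $\partial H(S)$ plus a constant vector, up to $O(1/d)$ per entry. By \eqref{eq:cont}, the sampling error has conditional mean square at most $C^2/\log d$ in $\ell_2$. Constant vectors are orthogonal to $y-\lambda_{j+1}$, so the labeling produced by Algorithm~\ref{alg:main} has defect $o(\sqrt d)$ w.h.p.

The numbers $t_j=\|a^j\|_2^2/d$ depend only on the table. Call the table \emph{proper} if $t_0<\dots<t_{r-1}$. Put $\sigma_0^2=\xi'(t_0)$ and $\sigma_j^2=\xi'(t_j)-\xi'(t_{j-1})$. Let $Z_1,\dots,Z_r$ be independent standard Gaussians, and let $M$ indicate that the word formed by their $n$-quantile bins lies in $\Lambda$. Define
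\[
\val(\Lambda)=\sum_{j=0}^{r-1}\sigma_j\,\E[MZ_{j+1}].
\]

\begin{lemma}\label{lem:run}
For a proper table, there is almost surely a unique labeling $\lambda^*$ with $e^*(\lambda^*)=0$, and $H^*(\one_{S(\lambda^*)})/\sqrt d\to\val(\Lambda)$ in probability. For every $\varepsilon>0$ there is $\eta>0$ such that w.h.p.\ every labeling with $e^*(\lambda)\le\eta\sqrt d$ differs from $\lambda^*$ on at most $\varepsilon d$ items.
\end{lemma}

\begin{lemma}\label{lem:table}
For every $\varepsilon>0$ there is a proper table with $|\rho'-\rho|<\varepsilon$ and $\val(\Lambda)\ge\ALG-\varepsilon$.
\end{lemma}

The first bound of \eqref{eq:cont} also holds for $H^*$. So Lemma~\ref{lem:run} shows that for every $\varepsilon>0$ there is $\eta>0$ such that w.h.p.\ the Gaussian versions of
\begin{align}
\min_\lambda\ \max\big\{e(\lambda),\ H(S(\lambda))-(\val(\Lambda)-2\varepsilon)\sqrt d\big\}&\ge\eta\sqrt d,\label{eq:mm1}\\
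\min_{\lambda,\lambda'\text{ differing on more than }\varepsilon d\text{ items}}\max\{e(\lambda),e(\lambda')\}&\ge\eta\sqrt d\label{eq:mm2}
\end{align}
hold. Both left sides are min-max statistics of $e^{O(d)}$ observables. By Lemma~\ref{lem:compare}, \eqref{eq:mm1} and \eqref{eq:mm2} themselves hold w.h.p.\ after halving $\eta$.

The actual run has defect $o(\sqrt d)$, so \eqref{eq:mm1} forces $H(S(\lambda))\ge(\val(\Lambda)-2\varepsilon)\sqrt d$. With the table of Lemma~\ref{lem:table}, the final size correction costs at most $C\sqrt{\varepsilon d}$ by \eqref{eq:cont}. As $\varepsilon$ is arbitrary, the guarantee follows.

{\bf Strict improvement.}
The strategy $M^{(t)}=\one\{B_t>z\sqrt{\xi'(t)}\}$ has mean $\rho$ and value $R(t)=\varphi(z)\sqrt{\xi'(t)}$. Let $M$ be feasible for $\GR$ and put $b=z\sqrt{\xi'(\rho)}$. Then
\[
R(\rho)-\E[MB_\rho]=\E[(M^{(\rho)}-M)(B_\rho-b)]\ge\E[M(b-B_\rho)_+]\ge\E\big[\one\{M_{\rho/2}=1\}\,g(B_{\rho/2})\big],
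\]
where $g(y)=\E(b-y-B_\rho+B_{\rho/2})_+$ is positive and decreasing. If $\Pr[B_{\rho/2}>y_0]=\rho/4$, the right side is at least $\rho g(y_0)/4$. Hence $\GR<R(\rho)$, and so $\GR<R(t')$ for some $t'\in(0,\rho)$.

With $p=\Pr[M_t=1]\ge t$, Jensen's inequality gives $\E M_t^2\ge p+(\rho-p)^2/(1-p)$. This is increasing in $p$, so $\E M_t^2\ge t+(\rho-t)^2$. Toss a coin at time $0$, and use $M^{(t')}$ with probability $\theta=(\rho-t')^2$ and $M$ otherwise. For $t<t'$, the second moment drops by at most $\theta$. For $t\ge t'$, it is at least $(1-\theta)t+\theta\rho$. The mixture is thus feasible for $\ALG$, and
\[
\ALG\ge(1-\theta)\GR+\theta R(t')>\GR.
\]
This completes the proof of Theorem~\ref{thm:alg}.

\subsection{Proof of Corollary \ref{cor:free}}

By Doob's inequality in $L^4$ and a union bound, w.h.p.\ $|Y_i(j)|\le d^{1/3}$ for all $i$ and all $j\le\bar\rho d$. So every gain at step $j$ equals \eqref{eq:mean} up to $o(1)$. The main term of \eqref{eq:mean} has slope $-\Theta(1/d)$ and vanishes at $j=k+O(1)$. Hence greedy stops after $k+o(d)$ steps, and $\mu_j\le\mu_k+O(1)$ for all $j\le\bar\rho d$. By \eqref{eq:cont} and Theorem~\ref{thm:greedy},
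\[
\log\det L_{X_{\mathtt{GR}}}\le\mu_k+(\GR+o(1))\sqrt d.
\]
Now apply Theorem~\ref{thm:alg} with $\varepsilon=(\ALG-\GR)/2$.

\subsection{Proof of Theorem \ref{thm:hard}}

{\bf Stability of the algorithm.}
Let $\varepsilon_d\to0$ slowly enough that, for some $\eta_d$ with $\eta_d\sqrt d\to\infty$, the following event $\Omega_d$ holds w.h.p.: $\mathcal E$ occurs, \eqref{eq:mm2} holds with $(\varepsilon_d,\eta_d)$, and the run has defect at most $\eta_d\sqrt d/2$. Take two inputs in $\Omega_d$ at distance at most $t$. By Lemma~\ref{lem:smooth}, the defect of any labeling changes by $O(t)$ between them. So for large $d$ both runs have defect below $\eta_d\sqrt d$ with respect to the first input, and they differ on at most $\varepsilon_dd$ items. The size correction increases this by at most a constant factor.

{\bf Concentration.}
Suppose that a stable $\mathcal A$ exceeds $(\ALG+\varepsilon)\sqrt d$ with probability bounded below along a subsequence. By averaging, we can fix seeds for which this remains true and $\Omega_d$ still holds w.h.p.

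By Gaussian isoperimetry, two sets whose standard Gaussian measures are bounded below are at bounded distance, in any dimension. We use this twice. First, by stability, Lemma~\ref{lem:smooth} and \eqref{eq:cont}, the value $H(\mathcal A(D))$ changes by $o(\sqrt d)$ over bounded distances within an event of probability $1-o(1)$. It therefore exceeds $(\ALG+\varepsilon/2)\sqrt d$ w.h.p. Second, for jointly Gaussian copies $D,D'$ and any fixed $J\subseteq[d]$, the overlap $|\mathcal A(D)\cap\mathcal A(D')\cap J|/d$ equals its mean up to $o(1)$ w.h.p.

{\bf A tree of kernels.}
Realize column $i$ of $D$ as the increment over $[i-1,i]$ of a Brownian motion in $\mathbb R^{m+1}$. Let $a(\tau)$ be the conditional mean of $\one_{\mathcal A(D)}$ given the motion up to time $\tau$. The function $\E\|a(\tau)\|_2^2/d$ is continuous, nondecreasing, and ends at $k/d$. Fix $r$ and choose $0=\tau_0\le\dots\le\tau_r=d$ so that its values $\chi_j$ at these times satisfy $\chi_j-\chi_{j-1}\le1/r$. Put
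\[
J_j=\{i\in[d]:i\le\tau_j\},\qquad p_j=\frac1d\,\E\sum_{i\in J_j}a_i(\tau_j)^2.
\]
The $p_j$ are nondecreasing, and $p_j\le\chi_j\le\rho$.

Fix $K$, and let the motion branch into $K$ independent continuations at each of $\tau_0,\dots,\tau_{r-1}$. Every leaf $u\in[K]^r$ gives a copy $D^u$ with its field $H^u$. Write $u\wedge w$ for the length of the common prefix of two leaves. Let $\mathcal T$ be the set of tuples $\mathbf S=(S^u)$ of $k$-sets such that, for all $u,w$ and $j=u\wedge w$,
\[
|S^u\cap S^w|/d\ge\chi_j-\delta_d,\qquad\big||S^u\cap S^w\cap J_j|/d-p_j\big|\le\delta_d.
\]
The outputs at $u$ and $w$ are conditionally independent given their common path, so their two overlaps have means $\chi_j$ and $p_j$. If $\delta_d\to0$ slowly, the tuple of outputs lies in $\mathcal T$ w.h.p.

Let $F(\mathbf S)$ be the centered Gaussian family with the same covariance as $\avg_uH^u(S^u)$. By Lemma~\ref{lem:compare},
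\begin{equation}\label{eq:large}
\E\max_{\mathcal T}F\ge(\ALG+\varepsilon/2-o(1))\sqrt d.
\end{equation}

{\bf Linearization.}
The copies $D^u$ and $D^w$ share the columns in $J_{u\wedge w}$, and at most one further column is partly shared. Removing that item changes $H^u(S)$ and $H^w(T)$ by $O(d^{-1/2})$ in $L^2$. So the argument for \eqref{eq:cov} gives
\[
\Cov(F(\mathbf S),F(\mathbf T))=\avg_{u,w}\xi(R_{uw})+o(1),\qquad R_{uw}=|S^u\cap T^w\cap J_{u\wedge w}|/d.
\]
Put $s_{i,j}=\one\{i\in J_j\}\,\xi'(p_j)$. For each item $i$ and each node of depth $j\ge1$, take an independent $\mathcal N(0,s_{i,j}-s_{i,j-1})$ step. Let $W_i^u$ be the sum of these steps along the path to $u$, and define
\[
F'(\mathbf S)=d^{-1/2}\avg_u\sum_{i\in S^u}W_i^u.
\]
For $\mathbf S,\mathbf T\in\mathcal T$, writing $p=p_{u\wedge w}$, the convexity of $\xi$ gives
\begin{align*}
\E(F(\mathbf S)-F(\mathbf T))^2&=2\avg_{u,w}\big[\xi(p)-\xi(R_{uw})\big]+o(1)\\
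&\le2\avg_{u,w}\xi'(p)(p-R_{uw})+o(1)=\E(F'(\mathbf S)-F'(\mathbf T))^2+o(1).
\end{align*}
Add independent Gaussian noise of variance $o(1)$ to each $F'(\mathbf S)$ to absorb the error. Since $|\mathcal T|=e^{O(d)}$, the Sudakov--Fernique inequality yields $\E\max_{\mathcal T}F\le\E\max_{\mathcal T}F'+o(\sqrt d)$.

{\bf Extracting a strategy.}
Let $\mathbf S$ maximize $F'$ over $\mathcal T$. Take a uniform item $I$ and a uniform leaf $U$, and put $M=\one\{I\in S^U\}$. Then $\E\max_{\mathcal T}F'=\sqrt d\,\E[MW_I^U]$. Let $\mathcal G_j$ be generated by all the Gaussian steps, $I$, and $U_1,\dots,U_j$.

Given $\mathcal G_{j-1}$, the $j$-th step of $W_I^U$ is uniform on a Gaussian sample of size $K$. Add an independent uniform variable to $\mathcal G_j$, and use it to couple this step monotonically with a variable $\zeta_j$ that has law $\mathcal N(0,s_{I,j}-s_{I,j-1})$ given $\mathcal G_{j-1}$. The mean coupling error is the mean Wasserstein distance between a Gaussian law of bounded variance and its $K$-point empirical law. It tends to zero as $K\to\infty$, uniformly in $d$.

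The second moment of $\E[M\mid\mathcal G_j]$ is an average of $|S^u\cap S^w|/d$ over pairs with $u\wedge w\ge j$. It is therefore at least $\chi_j-\delta_d$. Also $s_{I,0}=0$ and $s_{I,j}\le\xi'(\chi_j)$. So Lemma~\ref{lem:embed} gives a strategy that is $(1/r+o(1))$-feasible for $\ALG$. By Lemma~\ref{lem:slack}, its value is at most $\ALG+\varepsilon/8$ when $r$ is large. Now choose $K$ so that the $r$ coupling errors sum to at most $\varepsilon/8$. Then $\E\max_{\mathcal T}F\le(\ALG+\varepsilon/4+o(1))\sqrt d$, contradicting \eqref{eq:large}. This completes the proof of Theorem~\ref{thm:hard}.

\subsection{Proof of Theorem \ref{thm:sparse}}

For $k$-sets $S,T$, convexity gives $\xi(|S\cap T|/d)\le\xi(k/d)|S\cap T|/k$, with equality when $S=T$. By Slepian's inequality, $\E\max_SH^*(\one_S)$ is at least $\sqrt{\xi(k/d)/k}$ times the expected sum of the $k$ largest of $d$ independent standard Gaussians. That sum is $(\varphi(z)+o(1))d$, so Lemma~\ref{lem:compare} gives the first claim.

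Put $\ell=\log(1/\rho)$ and $Q=\int_0^\rho\sqrt{\xi'(t)}\,dt$. As $\rho\to0$, we have $z\sim\sqrt{2\ell}$ and $\varphi(z)\sim\rho z$. Also $\nu\xi'(\nu s)\to2s/(1-s)$ uniformly on $[0,\alpha]$, so $\rho\sqrt{\xi'(\rho)}=O(Q)$. We show that both $\GR$ and $\ALG$ are asymptotic to $\sqrt{2\ell}\,Q$. Fix $r$ and let $t_j=j\rho/r$.

For the lower bound, at each time $t_j$ with $j<r$ set $M=1$ on a new event of probability $\rho/r$ on which $B_{t_j}\ge z\sqrt{\xi'(t_j)}$. Such an event exists because this inequality has probability at least $\rho$. Hence
\[
\GR\ge z\,\frac\rho r\sum_{j<r}\sqrt{\xi'(t_j)}=zQ\,(1-O(1/r)).
\]

For the upper bound, take a strategy feasible for $\ALG$ and fix $\varepsilon\in(0,1)$. Let $\tau$ be the first $j\in[r]$ with $M_{t_j}\ge\varepsilon$, which exists when $M=1$. The weights $w_j=\Pr[M=1,\tau=j]$ sum to $\rho$ and satisfy
\[
\sum_{l\le j}w_l\ge\E[M_{t_j}\one\{M_{t_j}\ge\varepsilon\}]\ge\E M_{t_j}^2-\varepsilon\rho\ge t_j-\varepsilon\rho.
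\]
We have $\Pr[\tau=j]\le\rho/\varepsilon$ by Markov's inequality, and $\E(Z-\sqrt{2\ell})_+\le\rho$ for a standard Gaussian $Z$. Splitting $B_\rho$ at time $t_j$ therefore gives
\[
\E[M\one\{\tau=j\}B_\rho]\le w_j\sqrt{2\ell\,\xi'(t_j)}+(1+1/\varepsilon)\rho\sqrt{\xi'(\rho)}.
\]
Summation by parts yields $\ALG\le\sqrt{2\ell}\,Q\,(1+O(1/r+\varepsilon))+O(rQ/\varepsilon)$. Let $\rho\to0$, and then $r\to\infty$ and $\varepsilon\to0$. Since $\GR\le\ALG$, both asymptotics follow.

Finally, $\mathtt{LB}\sim\sqrt{2\ell\rho\,\xi(\rho)}$, so
\[
\frac{\ALG}{\mathtt{LB}}\to\int_0^\alpha\sqrt{\frac s{1-s}}\,ds\ \Big/\ \Big(\alpha\int_0^\alpha\frac s{1-s}\,ds\Big)^{1/2}.
\]
This is the stated ratio, and it is less than one by Cauchy--Schwarz. This completes the proof of Theorem~\ref{thm:sparse}.

\subsection{Proof of Lemma \ref{lem:slack}}

Choose $t^*<\rho$ with $\xi'(\rho)-\xi'(t^*)\le\varepsilon^2/4$. Replace $M$ by $\one\{U\le M_{t^*}\}$, where $U$ is an independent uniform variable revealed at time $t^*$. This keeps $\E M$, and it keeps $M_t$ for $t<t^*$. The new value is $\E[MB_{t^*}]$, a loss of at most $\varepsilon/2$.

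Next, with probability $\theta$, replace $M$ by an independent Bernoulli variable of mean $p$, where $(1-\theta)\E M+\theta p=\rho$. Reveal both the coin and this variable at time $0$. We have $p\in[0,1]$ when $\delta\le\theta\min(\rho,1-\rho)$. The loss is at most $\theta\sqrt{\xi'(\rho)}\le\varepsilon/2$ for small $\theta$. For $t\ge t^*$ we have $\E\kappa(M_t)=\rho$, and for $t<t^*$,
\[
\E\kappa(M_t)\ge(1-\theta)(t-\delta)+\theta\rho-\delta\ge t+\theta(\rho-t^*)-2\delta.
\]
Take $\eta=\theta(\rho-t^*)/2$ and $\delta$ small enough.

\subsection{Proof of Lemma \ref{lem:embed}}

Place the partial sums of the $\zeta_j$ at the times $s_j$ and join them by independent Brownian bridges. Continue with an independent Brownian motion up to time $\xi'(\rho)$, and call the resulting path $W$. Given $\mathcal G_j$ and the earlier bridges, the increments of $W$ after $s_j$ form a standard Brownian motion.

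Put $B_t=W_{\xi'(t)}$. Let $\mathcal F_t$ be generated by $W$ up to time $\xi'(t)$ and by $\mathcal G_j$, for the last $j$ with $s_j\le\xi'(t)$. This is a strategy with the stated value, and the last assertion is Jensen's inequality.

\subsection{Proof of Lemma \ref{lem:smooth}}

Let $G=[g_1,\dots,g_d]/\sqrt m$ and $W=G^\top G$. For $|T|=j\ge2$, the tail bound for the smallest singular value of a Gaussian matrix \cite[Proposition A.3]{HMT} states that
\[
\Pr[\lambda_{\min}(W_T)<\varepsilon^2]\le\Big(\frac{e\varepsilon m}{m-j+1}\Big)^{m-j+1}.
\]
For $j=\lfloor\bar\rho d\rfloor+1$ and a small constant $\varepsilon$, this is at most $4^{-d}$. Together with a union bound and the usual bound on $\|G\|_2$, it gives an event $\mathcal E$ on which $\|W\|_2\le1/c$ and $\lambda_{\min}(W_T)\ge c$ for all $|T|\le\bar\rho d+1$.

Let $\Pi$ be the coordinate projection onto $S$, and let $N$ be $W_S^{-1}$ padded with zeros. Then
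\[
\log\det L_S=\log\det W_S+\sum_{i\in S}(2\log q_i-\log W_{i,i}).
\]
The gain \eqref{eq:gain} is $2\log q_i-\log W_{i,i}$ plus either $\log(W-WNW)_{i,i}$ or $-\log N_{i,i}$. On $\mathcal E$, these diagonal entries and the eigenvalues of $W_S$ lie in $[c,1/c]$. The terms $\log q_i$ are affine in $D$ and satisfy the required bounds.

Choose smooth compactly supported functions $f_1,f_2,f_3$ that vanish at $0$, with $f_1(x)=\log x$ and $f_2(x)=1/x$ on $[c,1/c]$, and $f_3(x)=x$ on $[0,1/c]$. Replace $\log\det W_S$ by $\mathtt{tr}f_1(\Pi W\Pi)$. In the other terms, replace $\log$, $N$ and $W$ by $f_1$, $f_2(\Pi W\Pi)$ and $f_3(W)$. Nothing changes on $\mathcal E$. Both versions have fourth moments polynomial in $d$, so they are exponentially close in $L^2$.

We claim that each matrix $A(G)$ that now occurs satisfies, for derivatives in any direction $E$,
\begin{equation}\label{eq:der}
\|A\|_2\le C,\qquad\|A'[E]\|_F\le C\|E\|_F,\qquad\|A''[E,E]\|_*\le C\|E\|_F^2,
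\end{equation}
where $\|\cdot\|_*$ is the nuclear norm. Each of $f_l(W)$ and $f_l(\Pi W\Pi)$ is a block of $f_l(P^2)$, where $P$ is the symmetric dilation of $G$ or $G\Pi$. Write $f_l(P^2)=\int u(t)e^{\mathrm itP}dt$ with $u$ rapidly decreasing. By Duhamel's formula, $e^{\mathrm itP}$ satisfies \eqref{eq:der} with constant $C(1+t^2)$, so $f_l(P^2)$ satisfies it too. The property is preserved by sums and products, because $\|A_1A_2\|_*\le\|A_1\|_F\|A_2\|_F$. This proves the claim.

By \eqref{eq:der}, the first two derivatives of $\mathtt{tr}A$ are at most $C\sqrt d\|E\|_F$ and $C\|E\|_F^2$. Those of $\sum_iy_if_1(A_{i,i})$ are at most $C\|y\|_2\|E\|_F$ and $C\|y\|_\infty\|E\|_F^2$. A unit change in $D$ corresponds to $\|E\|_F\le1/\sqrt m$, and the lemma follows.

\subsection{Proof of Lemma \ref{lem:compare}}

Each copy of $D$ is the image of one standard Gaussian vector $\mathbf x$ under a linear map of norm one. By Lemma~\ref{lem:smooth}, we may assume that the observables are centered smooth functions of $\mathbf x$, with gradients bounded by $C$ and Hessians bounded by $C/d$. Both min-max statistics are then $O(1)$-Lipschitz functions of standard Gaussian vectors and have variance $O(1)$. It suffices to compare their means.

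For indices $a,a'$ of the family and an independent copy $\mathbf x'$ of $\mathbf x$, put
\[
\Gamma_{aa'}(\mathbf x)=\int_0^1\E_{\mathbf x'}\ip{\nabla f_a(t\mathbf x+\sqrt{1-t^2}\,\mathbf x')}{\nabla f_{a'}(\mathbf x)}\,dt.
\]
The Gaussian covariance identity gives $\E[f_a\,g(f)]=\sum_{a'}\E[\Gamma_{aa'}\,\partial_{a'}g(f)]$ for smooth Lipschitz $g$. In particular, $\E\Gamma_{aa'}=\Cov(f_a,f_{a'})$. Each $\Gamma_{aa'}$ is $O(1/d)$-Lipschitz. By concentration and a union bound, the expected maximum deviation of the $\Gamma_{aa'}$ from their means is $O(d^{-1/2})$. Hence $\E\max_{a,a'}|\Gamma_{aa'}-\Cov(Z_a,Z_{a'})|\le\Delta$ for some positive $\Delta=o(1)$.

For $\theta>0$, the function
\[
\Phi(y)=-\frac1\theta\log\sum_pA_p^{-1},\qquad A_p=\sum_le^{\theta(y_{pl}+b_{pl})},
\]
is within $Cd/\theta$ of $\min_p\max_l(y_{pl}+b_{pl})$. Its gradient is the probability vector with entries $e^{\theta(y_{pl}+b_{pl})}A_p^{-2}/\sum_{p'}A_{p'}^{-1}$. The logarithm of each entry has a gradient of $\ell_1$ norm at most $4\theta$, so $\sum_{a,a'}|\partial_{aa'}\Phi|\le4\theta$.

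Take $Z$ independent of $f$. Integration by parts gives
\[
\Big|\frac{d}{dt}\E\Phi(\sqrt t\,f+\sqrt{1-t}\,Z)\Big|=\frac12\Big|\sum_{a,a'}\E\big[\partial_{aa'}\Phi\cdot(\Gamma_{aa'}-\Cov(Z_a,Z_{a'}))\big]\Big|\le2\theta\Delta.
\]
With $\theta=\sqrt{d/\Delta}$, the two means differ by $O(\sqrt{d\Delta})=o(\sqrt d)$.

\subsection{Proof of Lemma \ref{lem:run}}

We use Gaussian conditioning, as in the analysis of message passing \cite{Bolthausen,EMS}. For a fixed subspace $V$, write
\[
H^*(a+u)=H^*(a)+\ip{\nabla H^*(a)}u+R_V(a,u),\qquad a\in V,\ u\perp V.
\]
In an orthonormal basis adapted to $V$, the remainder involves only tensor entries with at least two indices outside $V$. It is therefore independent of the restrictions of $H^*$ and $\nabla H^*$ to $V$. With $t=\|a\|_2^2/d$,
\[
\Cov(R_V(a,u),R_V(a,u'))=\xi(t+\ip u{u'}/d)-\xi(t)-\xi'(t)\ip u{u'}/d.
\]

{\bf The exact run.}
Construct $\lambda^*$ by sorting according to the scores $s^0=\nabla H^*(a^0)$ and $s^j=\nabla H^*(a^j)-\nabla H^*(a^{j-1})$. Let $V_j$ be the span of the indicators of the groups of depth $j$. Then $a^j$ is the orthogonal projection of $a^r$ onto $V_j$.

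The event that the first $j$ labels take prescribed values depends only on $\nabla H^*$ on the corresponding $V_{j-1}$. So, given these labels and the restrictions of $H^*$ and $\nabla H^*$ to $V_{j-1}$, the remainder $R_{V_{j-1}}$ keeps its law. In particular, $R_{V_{j-1}}(a^{j-1},a^j-a^{j-1})$ has bounded second moment. Differentiating the covariance shows that the projection of $s^j$ onto $V_j^\perp$ is conditionally an isotropic Gaussian with variance $\sigma_j^2/d$. The same holds directly for $j=0$.

After adding independent components in $V_j$, we obtain independent standard Gaussian vectors $Z^1,\dots,Z^r\in\mathbb R^d$ with
\[
s^j-\sigma_jZ^{j+1}/\sqrt d\in V_j.
\]
Thus $\lambda^*_{j+1}$ sorts each group by $Z^{j+1}$. This proves uniqueness. By the law of large numbers, $\lambda_j^*(i)$ is the quantile bin of $Z_i^j$ for all but $o(d)$ items. Summing the expansions of $H^*$ along $a^0,\dots,a^r$ gives, up to terms bounded in probability,
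\[
H^*(a^r)=\sum_{j<r}\ip{\nabla H^*(a^j)}{a^{j+1}-a^j}=\sum_{j<r}\ip{s^j}{a^r-a^j}=\sum_{j<r}\frac{\sigma_j}{\sqrt d}\ip{Z^{j+1}}{a^r-a^j}.
\]
Since $Z^{j+1}$ is independent of $a^j$, the law of large numbers shows that this is $(\val(\Lambda)+o(1))\sqrt d$.

{\bf Approximate runs.}
Let $a,a'$ be points arising from any labelings, and let $y\in\{-n,\dots,n\}^d$. The variables $\ip{\nabla H^*(a)}y$ and $\ip{\nabla H^*(a)-\nabla H^*(a')}y$ have variances $O(\|y\|_2^2/d)$ and $O(\|a-a'\|_2^2/d)$. By a union bound, w.h.p.\ they are at most $C\|y\|_2$ and $C\|a-a'\|_2$ in absolute value, for all $e^{O(d)}$ choices.

Suppose that $e^*(\lambda)\le\eta\sqrt d$ and that the first $j$ labels of $\lambda$ and $\lambda^*$ differ on at most $\varepsilon_jd$ items. Change $O(\varepsilon_jd)$ entries of $\lambda^*_{j+1}$ to get an even split $y'$ of the groups of $\lambda$. Likewise, change $O(\varepsilon_jd)$ entries of $\lambda_{j+1}$ to get an even split $y''$ of the groups of $\lambda^*$. Testing the defect of $\lambda$ against $y'$ and using the two uniform bounds gives
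\[
\frac{\sigma_j}{\sqrt d}\ip{Z^{j+1}}{\lambda^*_{j+1}-y''}=\ip{s^j}{\lambda^*_{j+1}-y''}\le(\eta+C\sqrt{\varepsilon_j})\sqrt d.
\]

Within a group, let $\theta_1,\dots,\theta_{n-1}$ be the cut points of the sorted values of $Z^{j+1}$. Both splits are even. So this group contributes to the inner product on the left the sum of $|Z_i^{j+1}-\theta_l|$ over the pairs $(i,l)$ for which exactly one of $\lambda^*_{j+1}(i)$ and $y''_i$ exceeds $l$. For fixed $\tau>0$, w.h.p.\ at most $C\tau d$ items are within $\tau$ of a cut point. Every other disagreement contributes at least $\tau$. Hence we may take
\[
\varepsilon_{j+1}=C\big(\varepsilon_j+\tau+(\eta+\sqrt{\varepsilon_j})/\tau\big).
\]
Start from $\varepsilon_0=0$ and use $\tau=(\eta+\sqrt{\varepsilon_j})^{1/2}$ at step $j$. Then $\varepsilon_r\to0$ as $\eta\to0$, which proves the lemma.

\subsection{Proof of Lemma \ref{lem:table}}

Take a strategy of value at least $\ALG-\varepsilon/2$ with the properties in Lemma~\ref{lem:slack}. Put $t_0=\rho^2$ and $t_{j+1}=\E M_{t_j}^2$. This sequence increases by at least $\eta$ per step until it reaches $t^*$. Let $r-1$ be the first index with $t_{r-1}\ge t^*$.

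Let $Z_1,\dots,Z_r$ be $B_{t_0}$ and the increments $B_{t_j}-B_{t_{j-1}}$, normalized to variance one. Put $N_0=\rho$ and $N_{j+1}=M_{t_j}$. Then $(N_j)$ is a martingale with $N_r=M$ and $\E N_j^2=t_j$. The value of the strategy is $\sum_j\sigma_j\E[MZ_{j+1}]$, with $\sigma_j$ computed from these $t_j$.

Each $Z_j$ is independent of the earlier pairs $(Z_l,N_l)$. We may therefore generate $N_j$ from its conditional law, given $Z_j$ and those pairs, using an independent uniform variable $U_j$. In this realization, $N_j=\E[M\mid(Z_l,U_l)_{l\le j}]$.

Approximate $M$ in $L^2$ by a Boolean function of the $n_0$-quantile bins of all the $Z_l$ and $U_l$. As $n_0\to\infty$, the quantities $\E M$, $\E N_j^2$ and $\E[MZ_j]$ change by $o(1)$. Finally, put $n=n_0^2$, and replace the bin of $U_l$ by the position of the $n$-quantile bin of $Z_l$ within its $n_0$-quantile bin. The joint law of the bins is unchanged. The quantity $\E[MZ_j]$ changes by at most twice the $L^2$ distance from $Z_j$ to its mean in its $n_0$-quantile bin, which is $o(1)$. For large $n_0$, the resulting function on $[n]^r$ is the required proper table.

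\section{Conclusion}

On random DPPs, greedy is the best sequential rule, but a subcubic algorithm finds a far more likely set, and that algorithm is optimal among stable ones. The results are asymptotic. The tables may be large, and we have run no experiments. The upper limit covers stable algorithms only; we do not prove it for all polynomial-time algorithms. It would be useful to know whether the same picture holds for anisotropic features, and whether small tables already improve on greedy for learned kernels.

\begin{thebibliography}{99}
\small
\bibitem{Bolthausen} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 2014.
\bibitem{CCPV} G. Calinescu, C. Chekuri, M. P\'al, J. Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J. Comput.}, 2011.
\bibitem{Chatterjee} S. Chatterjee. An error bound in the Sudakov--Fernique inequality. Preprint, 2005.
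\bibitem{CIM} H.-B. Chen, V. Issa, J.-C. Mourrat. The convex structure of the Parisi formula for multi-species spin glasses. arXiv:2508.06397.
\bibitem{CZZ} L. Chen, G. Zhang, H. Zhou. Fast greedy MAP inference for determinantal point process to improve recommendation diversity. \emph{NeurIPS}, 2018.
\bibitem{DP} I. Dumitriu, E. Paquette. Spectra of overlapping Wishart matrices and the Gaussian free field. \emph{Random Matrices Theory Appl.}, 2018.
\bibitem{EMS} A. El Alaoui, A. Montanari, M. Sellke. Optimization of mean-field spin glasses. \emph{Ann. Probab.}, 2021.
\bibitem{GL} D. Gamarnik, Q. Li. Finding a large submatrix of a Gaussian random matrix. \emph{Ann. Statist.}, 2018.
\bibitem{GKT} J. Gillenwater, A. Kulesza, B. Taskar. Near-optimal MAP inference for determinantal point processes. \emph{NIPS}, 2012.
\bibitem{HMT} N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. \emph{SIAM Review}, 2011.
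\bibitem{HKPS} I. Han, P. Kambadur, K. Park, J. Shin. Faster greedy MAP inference for determinantal point processes. arXiv:1703.03389.
\bibitem{Hemmi} S. Hemmi, T. Oki, S. Sakaue, K. Fujii, S. Iwata. Lazy and fast greedy MAP inference for determinantal point process. arXiv:2206.05947.
\bibitem{HS} B. Huang, M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. \emph{FOCS}, 2022.
\bibitem{KT} A. Kulesza, B. Taskar. Determinantal point processes for machine learning. \emph{Found. Trends Mach. Learn.}, 2012.
\bibitem{Montanari} A. Montanari. Optimization of the Sherrington--Kirkpatrick Hamiltonian. \emph{FOCS}, 2019.
\bibitem{Mourrat} J.-C. Mourrat. Un-inverting the Parisi formula. Preprint, 2023.
\bibitem{NWF} G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. \emph{Math. Program.}, 1978.
\bibitem{Nikolov} A. Nikolov. Randomized rounding for the largest simplex problem. \emph{STOC}, 2015.
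\bibitem{NPV} I. Nourdin, G. Peccati, F. Viens. Comparison inequalities on Wiener space. \emph{Stochastic Process. Appl.}, 2014.
\bibitem{Ohsaka} N. Ohsaka. Some inapproximability results of MAP inference and exponentiated determinantal point processes. arXiv:2109.00727.
\bibitem{PT} G. Peccati, N. Turchi. The discrepancy between min-max statistics of Gaussian and Gaussian-subordinated matrices. \emph{Stochastic Process. Appl.}, 2023.
\bibitem{Subag} E. Subag. Following the ground states of full-RSB spherical spin glasses. \emph{Comm. Pure Appl. Math.}, 2021.
\end{thebibliography}

\end{document}
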